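\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\Ltwo}{\mathbf{L}_{2}}
\newcommand{\Ltwoe}{\mathbf{L}_{2e}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the converse passivity theorem for time-invariant and periodic linear input-output maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the converse passivity theorem for bounded causal linear systems that are time-invariant or periodic. Such a system has uniformly bounded closed-loop $\Ltwo$-gain against all bounded causal passive environments if and only if it is strictly passive. If only its own port is excited and observed, the condition is output strict passivity. The proof uses one explicit environment and the Cauchy--Schwarz inequality, and needs no S-procedure, loop transformation or transfer function. Khong and van der Schaft stated the theorem for every bounded sum of a linear time-invariant map and a passive linear time-varying map. We show that in this generality it is false for causal environments, and that our proof establishes it if noncausal environments are admitted. For causal environments and two external inputs we also find the exact condition on an arbitrary causal system.
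\end{abstract}

\section{Introduction}

By the \emph{passivity} theorem, a strictly passive system forms a stable feedback loop with every passive system. By the \emph{small-gain} theorem, a system of gain less than $1/\alpha$ does so with every system of gain at most $\alpha$; see \cite{Sch17}. A \emph{converse} theorem says that nothing weaker will do when the second system, the environment, is otherwise unknown. The question matters in robotics, where Colgate and Hogan \cite{CH88} studied it for scalar linear time-invariant systems.

Khong and van der Schaft \cite{KS18} stated three versions of a converse passivity theorem for bounded causal systems $\Sigma_1=G+\Delta$, with $G$ linear time-invariant and $\Delta$ linear passive. Each asserts that a gain bound, uniform over a class of causal environments, is equivalent to a condition on $\Sigma_1$:
\begin{center}
\begin{tabular}{llll}
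In \cite{KS18} & Environments & Inputs & Condition on $\Sigma_1$\\ \hline
Thm.~3.2 & bounded passive & $e_1,e_2$ & strictly passive\\
Thm.~3.3 & output strictly passive & $e_1,e_2$ & output strictly passive\\
Thm.~3.4 & bounded passive & $e_1$ & output strictly passive
\end{tabular}
\end{center}
These statements cannot be proved as printed. Necessity fails in all three for some time-varying $\Delta$ (Example~\ref{ex:counter}), and sufficiency fails in the second even for $\Sigma_1=0$ (Remark~\ref{rem:second}). We prove all three, with the condition in the second corrected to strict passivity, in each of two settings:
\begin{itemize}
\item for causal environments, when $\Sigma_1$ is time-invariant or periodic (Theorem~\ref{thm:main});
\item for the whole class $G+\Delta$, when passivity of the environment and the gain bound are imposed on the infinite horizon only and the environment may be noncausal (Theorem~\ref{thm:soft}).
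\end{itemize}
Theorem~\ref{thm:peak} gives the correct form of the first two versions for causal environments and arbitrary causal $\Sigma_1$.

The argument in \cite{KS18} combines loop transformations with the S-procedure lossless theorem of Megretski and Treil \cite{MT93}. It also treats any two signals with nonnegative inner product as an input and output of a passive system. For causal systems this step needs justification, since passivity constrains every finite horizon. Khong and Kao \cite{KK21} prove converse theorems for rational transfer matrices. They pass by a chain-scattering transformation to the converse small-gain theorem \cite[Theorem 9.1]{ZDG96}, which rests on a frequency-domain construction, and then transform back. Their results, and those of \cite{KK22}, need only time-invariant environments, and some need no uniform gain bound; we do not recover these refinements. Cyrus and Lessard \cite{CL21} replace the S-procedure by explicit worst-case signals, but point out that the environment interpolating these signals is in general not causal.

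Our proof handles causality directly, with an environment $\lambda I-C$ in which $C$ is a finite sum of delayed rank-one maps. No operator is inverted or factorized, and no outside theorem is used. Two ideas are borrowed. The explicit choice of test signals is in the manner of \cite{CL21}. Repeating a signal at long intervals, and letting each copy trigger the next, is a device from the necessity proofs for time-varying perturbations of Shamma \cite{Sha91,Sha94}; see also \cite{DP00}. The near-orthogonality of distant copies underlies \cite{MT93} as well.

Section~2 fixes the notation and Section~3 treats passivity. Section~4 obtains the converse small-gain theorem for periodic linear systems from the same map $C$, and Section~5 concludes.

\section{Preliminaries}

We use the framework of \cite{KS18}. Let $\Ltwo$ be the space of square-integrable real vector-valued functions on $[0,\infty)$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. For pairs, $\|(f,g)\|^2=\|f\|^2+\|g\|^2$. The truncation $P_T$ sets a signal to zero after time $T$, and the shift $S_\tau$ delays it by $\tau$, padding with zero. The space $\Ltwoe$ consists of the signals whose truncations all lie in $\Ltwo$. We write $\ip{f}{g}_T=\ip{P_Tf}{P_Tg}$ and $\|f\|_T=\|P_Tf\|$.

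A \emph{system} is a map $\Sigma:\Ltwoe\to\Ltwoe$ with $\Sigma(0)=0$ that is \emph{causal}, meaning $P_T\Sigma P_T=P_T\Sigma$ for all $T$. It is \emph{bounded} if it maps $\Ltwo$ into $\Ltwo$. It has \emph{gain} $\le\gamma$ if $\|\Sigma u\|_T\le\gamma\|u\|_T$ for all $u$ and $T$. It is \emph{periodic} if it commutes with $S_h$ for some $h>0$, so time-invariant systems are periodic. Consider the inequality
\begin{equation}\label{eq:pass}
\ip{u}{\Sigma u}_T\ge\delta\|u\|_T^2+\epsilon\|\Sigma u\|_T^2
\qquad(u\in\Ltwoe,\ T\ge0).
\end{equation}
The system is \emph{passive} if \eqref{eq:pass} holds with $\delta=\epsilon=0$, \emph{output strictly passive} if it holds with $\delta=0<\epsilon$, and \emph{strictly passive} if it holds with $\delta,\epsilon>0$. For a bounded system it is enough to check \eqref{eq:pass}, or a gain bound, for $u\in\Ltwo$ and $T=\infty$: apply that case to $P_Tu$ and use causality.

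The feedback interconnection of $\Sigma_1$ with an environment $\Sigma_2$ is
\begin{equation}\label{eq:loop}
u_1=e_1-y_2,\qquad u_2=e_2+y_1,\qquad y_1=\Sigma_1u_1,\qquad y_2=\Sigma_2u_2 .
\end{equation}

\begin{defn}
The loop $\Sigma_1\|\Sigma_2$ has gain $\le\gamma$ if $\|(y_1,y_2)\|_T\le\gamma\|(e_1,e_2)\|_T$ for all $T$ and all $\Ltwoe$ solutions of \eqref{eq:loop}. The loop $\Sigma_1\|_{e_2=0}\Sigma_2$ has gain $\le\gamma$ if $\|y_1\|_T\le\gamma\|e_1\|_T$ for all $T$ and all such solutions with $e_2=0$.
\end{defn}

As in \cite{KS18}, the loop is a relation, and well-posedness is not part of the definition. Measuring $(u_1,u_2)$ instead of $(y_1,y_2)$ changes the gain by at most $1$.

\section{Strict passivity as a necessary condition for uniform stability}

We begin with the one tool that is needed. For an integer $N\ge1$, a number $\tau>0$ and $f\in\Ltwo$, put
\[
\hat f:=\sum_{k=0}^{N-1}S_{k\tau}f,\qquad f^{(k)}:=S_{k\tau}P_\tau f .
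\]
Let $o(1)$ denote a signal whose norm tends to zero as $\tau\to\infty$ with $N$ fixed. The pieces $f^{(k)}$ live on the nonoverlapping intervals $J_k=[k\tau,(k+1)\tau]$, and $P_\tau f\to f$. Hence
\begin{equation}\label{eq:copies}
\hat f=\sum_{k=0}^{N-1}f^{(k)}+o(1),\qquad \|\hat f\|\to\sqrt N\,\|f\| .
\end{equation}

\begin{lemma}\label{lem:C}
Let $v,d\in\Ltwo$ with $v\ne0$. The linear map
\[
Cw:=\frac1{\|v\|^2}\sum_{k=1}^{N-1}\ip{v^{(k-1)}}{w}\,d^{(k)}\qquad(w\in\Ltwoe)
\]
is causal, has gain $\le\|d\|/\|v\|$, and satisfies $C\hat v=\hat d-d+o(1)$.
\end{lemma}

\begin{proof}
The output on $J_k$ depends only on the input on $J_{k-1}$. By Cauchy--Schwarz, its norm is at most $\|d\|/\|v\|$ times the norm of that input. This gives causality and the gain bound. Moreover, $C$ maps $\sum_{k=0}^{N-1}v^{(k)}$ to $(\|v\|_\tau^2/\|v\|^2)\sum_{k=1}^{N-1}d^{(k)}$, so the last claim follows from \eqref{eq:copies} and the gain bound.
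\end{proof}

From now on $\EE$ denotes either the class of bounded passive systems or the class of output strictly passive systems. The following theorem thus covers all three versions.

\begin{thm}\label{thm:main}
Let $\Sigma_1$ be a bounded linear system that is time-invariant or periodic.
\begin{enumerate}
\item[(a)] There is a $\gamma>0$ such that $\Sigma_1\|\Sigma_2$ has gain $\le\gamma$ for all $\Sigma_2\in\EE$ if and only if $\Sigma_1$ is strictly passive.
\item[(b)] Given $\gamma>0$, the loop $\Sigma_1\|_{e_2=0}\Sigma_2$ has gain $\le\gamma$ for all $\Sigma_2\in\EE$ if and only if $\Sigma_1$ is output strictly passive with $\epsilon=1/\gamma$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Sufficiency} is the classical computation. By \eqref{eq:loop} and passivity of $\Sigma_2$,
\begin{equation}\label{eq:power}
\ip{u_1}{y_1}_T\le\ip{u_1}{y_1}_T+\ip{u_2}{y_2}_T=\ip{e_1}{y_1}_T+\ip{e_2}{y_2}_T .
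\end{equation}
In (b) this gives $\|y_1\|_T^2/\gamma\le\|e_1\|_T\|y_1\|_T$. In (a), take $\delta=\epsilon$ in \eqref{eq:pass}, and put $X=\|(u_1,y_1)\|_T$ and $E=\|(e_1,e_2)\|_T$. Then $\|(y_1,y_2)\|_T\le X+E$, so $\delta X^2\le E(X+E)$. Hence $X\le(1+1/\delta)E$, and the gain is at most $2+1/\delta$.

\medskip
\emph{Necessity.} Let $u\in\Ltwo$ and $y=\Sigma_1u$. Take any $v,z\in\Ltwo$ with $\ip{v}{z}>0$, and define
\[
\lambda:=\frac{\|z\|^2}{\ip{v}{z}},\qquad d:=\lambda v-z,\qquad \Sigma_2:=\lambda I-C,
\]
with $C$ as in Lemma~\ref{lem:C}. Since $\|d\|^2=\lambda^2\|v\|^2-\|z\|^2$, the gain $c$ of $C$ is less than $\lambda$. Thus $\ip{w}{\Sigma_2w}_T\ge(\lambda-c)\|w\|_T^2$ and $\|\Sigma_2w\|_T\le2\lambda\|w\|_T$. So $\Sigma_2$ is strictly passive and belongs to $\EE$.

Let $\tau$ be a multiple of the period, so that $\Sigma_1\hat u=\hat y$. By the lemma, the solution of \eqref{eq:loop} with $u_1=\hat u$ and $u_2=\hat v$ has
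\[
y_1=\hat y,\qquad y_2=\hat z+d+o(1),\qquad e_1=\hat u+\hat z+d+o(1),\qquad e_2=\hat v-\hat y .
\]
Apply the gain bound to these $\Ltwo$ signals and let $\tau\to\infty$, using \eqref{eq:copies}. Then divide by $\sqrt N$ and let $N\to\infty$. The term $d$ does not depend on $N$ and drops out, leaving
\begin{align}
\|(y,z)\|&\le\gamma\|(u+z,\,v-y)\| &&\text{in case (a)},\label{eq:testa}\\
\|y\|&\le\gamma\|u+z\| &&\text{in both cases, if $v=y$}.\label{eq:testb}
\end{align}

Now let $0<\rho<1/\gamma$. If $\ip{u}{y}<\rho\|y\|^2$, then $y\ne0$ and we may take $v=y$, $z=\rho y-u$. Then \eqref{eq:testb} reads $\|y\|\le\gamma\rho\|y\|$, which is impossible. Hence $\ip{u}{y}\ge\|y\|^2/\gamma$ in both cases, and (b) is proved.

In case (a), if $\ip{u}{y}<\rho\|u\|^2$, then $u\neq0$ and we may take $v=y-\rho u$, $z=-u$. Then \eqref{eq:testa} gives $\|u\|\le\gamma\rho\|u\|$, again impossible. Hence also $\ip{u}{y}\ge\|u\|^2/\gamma$. Averaging the two bounds gives strict passivity.
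\end{proof}

The copies and the delay served only to make $\Sigma_2$ causal. They can be dropped under the \emph{infinite-horizon convention}. By this we mean that environments are maps $\Ltwo\to\Ltwo$ fixing $0$, causal or not, and that their passivity inequalities and the closed-loop gain bounds are imposed only on $\Ltwo$ signals with $T=\infty$. The quadratic constraints in the proofs of \cite{KS18} are of this kind. Part (a) of the next result is essentially contained in \cite[Theorems 1 and 2]{CL21}.

\begin{thm}\label{thm:soft}
Under the infinite-horizon convention, statements (a) and (b) of Theorem~\ref{thm:main} hold for every bounded causal $\Sigma_1$. In particular, they hold for every bounded $G+\Delta$ considered in \cite{KS18}.
\end{thm}

\begin{proof}
For sufficiency, take $T=\infty$ above. For necessity, use
\[
\Sigma_2w:=\lambda w-\frac{\ip{v}{w}}{\|v\|^2}\,d .
\]
The rank-one term has norm less than $\lambda$, so $\Sigma_2$ is admissible, and $\Sigma_2v=z$. The solution with $u_1=u$ and $u_2=v$ gives \eqref{eq:testa} and \eqref{eq:testb} at once. The last two paragraphs of the preceding proof then apply unchanged.
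\end{proof}

We return to causal environments. For a general $\Sigma_1$, what the gain bound controls is the \emph{largest} energy supplied up to time $T$, which may exceed the energy supplied at time $T$. Weakened conditions of a related kind are known for the small-gain theorem, namely the asymptotic gain of \cite{Sha91} and the conditional gain of \cite{CG04}.

\begin{thm}\label{thm:peak}
Let $\Sigma_1$ be any causal system, possibly nonlinear and time-varying. There is a $\gamma>0$ such that $\Sigma_1\|\Sigma_2$ has gain $\le\gamma$ for all $\Sigma_2\in\EE$ if and only if, for some $\delta>0$,
\begin{equation}\label{eq:peak}
\max_{0\le t\le T}\ip{u}{\Sigma_1u}_t\ge\delta\,\|(u,\Sigma_1u)\|_T^2\qquad(u\in\Ltwoe,\ T\ge0).
\end{equation}
\end{thm}

\begin{proof}
For sufficiency, apply \eqref{eq:power} at a time $t\le T$ where $\ip{u_1}{y_1}_t$ is largest. This again gives $\delta X^2\le E(X+E)$, and hence gain at most $2+1/\delta$.

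For necessity, fix $u$, $y=\Sigma_1u$, $T>0$, and a number $M>\max_{t\le T}\ip{u}{y}_t\ge0$. For $0<\eta<T$, let $p$ be a constant vector with $\eta|p|^2=M$. Let $(v,z)$ equal $(p,p)$ on $[0,\eta]$, equal $(y,-u)$ on $(\eta,T]$, and vanish afterwards. Then
\[
\ip{v}{z}_t=
\begin{cases}
\|z\|_t^2, & 0\le t\le\eta,\\
M+\ip{u}{y}_\eta-\ip{u}{y}_t, & \eta\le t\le T.
\end{cases}
\]
For small $\eta$ the second expression has a positive minimum. So there is an $\epsilon>0$ with $\ip{v}{z}_t\ge\epsilon\|z\|_t^2$ for all $t\le T$.

Let the environment play $z$ for as long as its input agrees with $v$:
\[
\Sigma_2w:=P_{\theta(w)}z,\qquad \theta(w):=\max\{t\in[0,T]:\|w-v\|_t=0\}.
\]
We have $\Sigma_2(0)=0$ because $p\ne0$. The number $s=\min(t,\theta(w))$ depends only on $P_tw$, so $\Sigma_2$ is causal. It is bounded, and
\[
\ip{w}{\Sigma_2w}_t=\ip{v}{z}_s\ge\epsilon\|z\|_s^2=\epsilon\|\Sigma_2w\|_t^2 .
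\]
Thus $\Sigma_2\in\EE$. The solution of \eqref{eq:loop} with $u_1=u$ and $u_2=v$ has outputs $(y,z)$. Its external inputs $(u+z,v-y)$ vanish on $(\eta,T]$, and their squared norm on $[0,T]$ tends to $2M$ as $\eta\to0$. Since $\|z\|_T^2\ge\|u\|_T^2-\|u\|_\eta^2$, the gain bound yields $\|(u,y)\|_T^2\le2\gamma^2M$. Letting $M$ decrease to the maximum proves \eqref{eq:peak}.
\end{proof}

\begin{remark}\label{rem:second}
For periodic $\Sigma_1$, Theorem~\ref{thm:main}(a) contains the necessity claim of \cite[Theorem 3.3]{KS18}, since strict passivity implies output strict passivity. The sufficiency claim there is false. The systems $\Sigma_1=0$ and $\Sigma_2=kI$ with $k>0$ are output strictly passive, but $y_2=ke_2$ admits no bound uniform in $k$.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:main}, periodicity can be relaxed to
\[
\liminf_{t\to\infty}\|\Sigma_1S_tu-S_t\Sigma_1u\|=0\qquad\text{for every }u\in\Ltwo .
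\]
Replace the shifts $k\tau$ by times $0=t_0<\dots<t_{N-1}$, at least $\tau$ apart, at which this norm is at most $1/\tau$. Lemma~\ref{lem:C} is unaffected, and $y_1=\hat y+o(1)$. Keep $e_2=\hat v-\hat y$, so that $u_2=\hat v+o(1)$. Since $\Sigma_2$ has gain $\le2\lambda$, the formulas for $y_2$ and $e_1$ still hold.
\end{remark}

Some restriction on the time variation is unavoidable, as the following example shows.

\begin{example}\label{ex:counter}
For scalar signals, let $(Ku)(t)=u(t-1)$ for $1<t\le2$ and $(Ku)(t)=0$ otherwise. Given $u$ and $T$, put $a=\|u\|_{\min(T,1)}$ and $b=(\|u\|_T^2-a^2)^{1/2}$. Then $\|Ku\|_T\le a$ and $|\ip{u}{Ku}_T|\le ab$, so $I+2K$ is passive. For $\kappa\in\{2,3\}$, the bounded causal system
\[
\Sigma_1:=I+\kappa K=G+\Delta,\qquad G=\Big(1-\frac\kappa2\Big)I,\quad \Delta=\frac\kappa2(I+2K),
\]
therefore satisfies the hypotheses of \cite[Theorems 3.2--3.4]{KS18}.

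Let $M$ be the maximum in \eqref{eq:peak}. Evaluating at $t=\min(T,1)$ and at $t=T$ gives
\[
M\ge a^2,\qquad M\ge a^2+b^2-3ab\ge\tfrac12b^2-\tfrac72a^2 .
\]
Hence $\|u\|_T^2\le10M$. As $\|\Sigma_1u\|_T\le4\|u\|_T$, condition \eqref{eq:peak} holds with $\delta=1/170$. So both loops have gain at most $172$ for every environment in either class $\EE$.

However, the input equal to $1$ on $[0,1]$, to $-1$ on $(1,2]$ and to $0$ afterwards has $\Sigma_1u\ne0$ and $\ip{u}{\Sigma_1u}=2-\kappa$. For $\kappa=2$, where $G=0$, the system is not output strictly passive. For $\kappa=3$ it is not even passive.
\end{example}

The proofs in \cite{KS18} transfer the uniform gain bound from $G+\Delta$ to $G$ alone. That step already fails for $G=-I$ and $\Delta=2I$.

\section{The converse small-gain theorem}

Here the map $C$ of Lemma~\ref{lem:C} is itself the environment. For rational systems the necessity of the small-gain condition is classical \cite[Theorem 9.1]{ZDG96}.

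\begin{thm}
Let $\Sigma_1$ be a bounded linear system that is time-invariant or periodic, and let $\alpha>0$. The gain of $\Sigma_1\|\Sigma_2$ is bounded uniformly over all $\Sigma_2$ of gain $\le\alpha$ if and only if $\Sigma_1$ has gain less than $1/\alpha$. The same holds for $\Sigma_1\|_{e_2=0}\Sigma_2$.
\end{thm}

\begin{proof}
If $\Sigma_1$ has gain $g<1/\alpha$, then $(1-g\alpha)\|y_1\|_T\le g(\|e_1\|_T+\alpha\|e_2\|_T)$ and $\|y_2\|_T\le\alpha(\|e_2\|_T+\|y_1\|_T)$. This proves sufficiency.

For necessity it is enough to assume a uniform bound $\gamma$ with $e_2=0$. Let $u\in\Ltwo$ with $y=\Sigma_1u\ne0$, and put $r=\min(1,\alpha\|y\|/\|u\|)$. Take $\Sigma_2=C$ with $v=y$ and $d=-ru$; its gain is at most $\alpha$. For $\tau$ a multiple of the period, the solution with $u_1=\hat u$ and $e_2=0$ has $y_1=\hat y$ and $e_1=(1-r)\hat u-d+o(1)$. Letting $\tau\to\infty$ and then $N\to\infty$ as before gives $\|y\|\le\gamma(1-r)\|u\|$. Thus $r<1$ and $\|y\|\le\gamma(\|u\|-\alpha\|y\|)$. So $\Sigma_1$ has gain at most $1/(\alpha+1/\gamma)$.
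\end{proof}

\section{Conclusions}

For bounded linear systems that are time-invariant or periodic, the converse passivity and small-gain theorems follow from one explicit causal environment. Its delay causes a fixed error, which is negligible against $N$ copies of the test signal. For general time-varying systems the converse passivity theorem holds under the infinite-horizon convention and fails for causal environments. With two external inputs, the condition that replaces strict passivity is \eqref{eq:peak}. We have not given a corresponding characterization for general time-varying systems with $e_2=0$.

\begin{thebibliography}{99}

\bibitem{CH88} J.~E. Colgate and N.~Hogan. Robust control of dynamically interacting systems. \emph{Int. J. Control}, 48(1):65--88, 1988.

\bibitem{CG04} Conditional gain is necessary and sufficient for the robust stabilization of nonlinear systems. In \emph{Proc. 43rd IEEE Conf. Decision and Control}, Nassau, 2004. doi:10.1109/CDC.2004.1430230.

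\bibitem{CL21} S.~Cyrus and L.~Lessard. Generalized necessary and sufficient robust boundedness results for feedback systems. arXiv:2101.01900, 2021.

\bibitem{DP00} G.~E. Dullerud and F.~Paganini. \emph{A Course in Robust Control Theory: A Convex Approach}. Springer, 2000.

\bibitem{KK21} S.~Z. Khong and C.-Y. Kao. Converse theorems for integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 66(8):3695--3701, 2021. arXiv:1905.10600.

\bibitem{KK22} S.~Z. Khong and C.-Y. Kao. Addendum to ``Converse theorems for integral quadratic constraints''. \emph{IEEE Trans. Automat. Control}, 67(1):539--540, 2022.

\bibitem{KS18} S.~Z. Khong and A.~van der Schaft. On the converse of the passivity and small-gain theorems for input-output maps. \emph{Automatica}, 97:58--63, 2018. Statements and numbering refer to arXiv:1707.00148, version of June 25, 2018.

\bibitem{MT93} A.~Megretski and S.~Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{J. Math. Systems Estim. Control}, 3(3):301--319, 1993.

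\bibitem{Sch17} A.~van der Schaft. \emph{$L_2$-Gain and Passivity Techniques in Nonlinear Control}. Springer, 3rd edition, 2017.

\bibitem{Sha91} J.~S. Shamma. The necessity of the small-gain theorem for time-varying and nonlinear systems. \emph{IEEE Trans. Automat. Control}, 36(10):1138--1147, 1991.

\bibitem{Sha94} J.~S. Shamma. Robust stability with time-varying structured uncertainty. \emph{IEEE Trans. Automat. Control}, 39(4):714--724, 1994.

\bibitem{ZDG96} K.~Zhou, J.~C. Doyle and K.~Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\end{thebibliography}

\end{document}
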